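# FOURTH-ROOT ERROR BOUNDS FOR COPOSITIVE REFORMULATIONS OF DEGENERATE CONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional inclusion problems given by a real analytic mapping and a closed semialgebraic cone, with no constraint qualification. Near any solution, such a problem can be rewritten in the same variables as an analytic copositive matrix inclusion that has an error bound with exponent $1/4$. For a compact semialgebraic solution set, one matrix with quadratic entries suffices. No larger exponent is achievable for all plane curves by $C^4$ copositive reformulations. With the semidefinite cone and $C^\infty$ reformulations, no positive exponent is achievable for all algebraic surfaces. The order of the matrix is not estimated.

**Key words.** cone inclusion problems, error bounds, Łojasiewicz exponent, copositive cone, real closed fields.

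## 1. Introduction

Let $G:\mathbb R^n\to\mathbb R^l$ be real analytic, let $K\subset\mathbb R^l$ be a closed semialgebraic cone, and let $M$ be the solution set of

$$G(x)\in K. \tag{1.1}$$

The problem has an *error bound with exponent* $\alpha>0$ at $\bar x\in M$ if, for some $c>0$,

$$\operatorname{dist}(x,M)\le c\operatorname{dist}(G(x),K)^{\alpha}\quad\text{for all }x\text{ near }\bar x. \tag{1.2}$$

For convex $K$, Robinson's constraint qualification gives $\alpha=1$ [16]. He and Sun [9], extending work of Izmailov and Solodov [11] on equations, treated degenerate inclusions under second-order regularity conditions. Their estimates yield $\alpha=1/2$. Further conditions of this kind appear in [2, 8].

Without regularity assumptions, Luo and Pang [15] showed that analytic systems have an error bound with some exponent. As He and Sun point out, that result does not identify the exponent. For polynomial data there are explicit exponents [12, 13], but they decrease exponentially with $n$. They must do so: the system $x_1^d=0$, $x_i=x_{i+1}^d$ $(i<n)$ has no exponent larger than $d^{-n}$. Even conic linear problems can have arbitrarily small exponents [14, 19].

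These results keep the description (1.1) fixed. In convex programming one can remove degeneracy by changing the description, through facial reduction [5]. We ask how far this is possible without convexity. *Can every problem (1.1) be rewritten, in the same variables, with analytic data and a standard convex cone, so that one fixed exponent works?*

The answer is yes for the cones of copositive matrices,

$$\mathcal C^m=\{A\in\mathbb S^m: v^TAv\ge0\text{ for all }v\in\mathbb R^m_+\},$$

where $\mathbb S^m$ is the space of symmetric matrices of order $m$. We prove the following.

* Near each of its points, $M$ is the solution set of an analytic inclusion $g(x)\in\mathcal C^m$ with exponent $1/4$ (Theorem 4.2). If $M$ is compact and semialgebraic, one quadratic $g$ describes all of $M$ (Theorem 3.4).
* For every $\alpha>1/4$ there is a semialgebraic plane curve that has no $C^4$ copositive description with exponent $\alpha$ (Theorem 5.1).
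* For every $\alpha>0$ there is an algebraic surface in $\mathbb R^3$ that has no $C^\infty$ semidefinite description with exponent $\alpha$ (Proposition 5.2). This also rules out equations, inequalities and second-order cone constraints.

Thus the universal exponent for copositive reformulations is exactly $1/4$. The main step is a square-root error bound whose residual is computable by linear programming (Theorem 3.3).

An example shows the mechanism. The point $(t^q,2t^{q+1})$ is at distance of order $t^{q+1}$ from the curve $x_2^q=x_1^{q+1}$, but violates this equation only by $O(t^{q(q+1)})$. The curve can also be described by relations that are linear in an auxiliary vector $w$:

$$w_0=1,\qquad x_1w_{j+1}=x_2w_j\quad(0\le j<q),\qquad w_q=x_1 .$$

At the same point, every $w$ violates these relations by at least a constant times $t^{2q}$. We show that relations of this quality exist for every compact semialgebraic set. Duality then eliminates $w$, at the cost of squaring the residual.

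The restriction to standard cones and to the original variables matters. The closed convex cone generated by $\{(1,y,\|y\|^2):y\in M\}$ easily gives exponent $1/2$, but it hides $M$ inside the cone. Additional nonlinear variables allow exponent $1$ by resolution of singularities. Our results do not improve the exponent of the original description, and the proofs give no bound on $m$ or $c$.

Burer [6] established the modelling power of copositivity for quadratic programs, using additional variables. Our auxiliary relations resemble those of the reformulation-linearization technique [18]. Real closed fields were used to study conic representations by Scheiderer [17] and, through positive linear maps, by Bodirsky, Kummer and Thom [4]. We borrow that viewpoint and make it quantitative.

Section 2 collects the algebraic tools. Sections 3 and 4 treat the semialgebraic and analytic cases. Section 5 proves the lower bounds.

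## 2. Preliminaries

All fields below are ordered extensions of $\mathbb R$. An element is *bounded* if its absolute value is at most some real number. It is *infinitesimal* if its absolute value is less than every positive real number.

We use the following facts from [3]. Semialgebraic sets and functions extend to larger real closed fields, and first-order statements about them are preserved. We keep the same symbols for the extensions. By the finiteness theorem, a closed semialgebraic set is a finite union of sets defined by weak polynomial inequalities, and an open one is a finite union of sets defined by strict inequalities. The residue field of a convex subring of a real closed field is real closed.

In this section and in Lemmas 3.1 and 3.2, $F$ and $R$ are real closed fields, $\sigma\in R$ is a positive infinitesimal, and distances refer to the maximum norm. The *order* of $a\in R$ is

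$$\nu(a)=\sup\{q\in\mathbb Q:|a|\le\sigma^q\}\in[-\infty,\infty].$$

We have $\nu(a+b)\ge\min\{\nu(a),\nu(b)\}$, and $\nu(ab)=\nu(a)+\nu(b)$ whenever the sum is defined. Bounded elements have nonnegative order. The order of a vector is that of its norm. The symbol $O_\kappa$ denotes an element of order at least $\kappa$.

**DEFINITION 2.1.** *Let $L$ be a common ordered subfield of $F$ and $R$, and let $\kappa>0$ be real. A point $x\in R^n$* tracks *$y\in F^n$ to order $\kappa$ over $L$ if, for every finite set $S\subset F_{>0}$, there is an $L$-linear map $\Phi:F\to R$ such that*

$$\Phi(w)>0,\qquad \frac{\Phi(y_iw)}{\Phi(w)}=x_i+O_\kappa\qquad(w\in S,\ 1\le i\le n). \tag{2.1}$$

The first lemma corrects a nearly linear map with a small relative error.

**LEMMA 2.2.** *Let $L$ be as above, let $S\subset F_{>0}$ be finite, let $\varphi:S\to R_{>0}$, and let $\eta>0$. Suppose that every linear relation $\sum c_ww=0$ over $L$ with minimal support in $S$ satisfies*

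$$\sum c_w\varphi(w)=O_\eta\sum|c_w|\varphi(w).$$

*Then some $L$-linear map $\Phi:F\to R$ satisfies $\Phi(w)=(1+O_\eta)\varphi(w)$ for all $w\in S$.*

*Proof.* Among the bases $B\subset S$ of the $L$-span of $S$, choose one that maximizes $|\det B|/\prod_{u\in B}\varphi(u)$. Determinants are taken with respect to a fixed basis. Let $\Phi$ be an $L$-linear map that equals $\varphi$ on $B$.

For $w\in S\setminus B$, write $w=\sum_{u\in B}c_uu$. This relation has minimal support. Exchanging $u$ for $w$ and using maximality gives $|c_u|\varphi(u)\le\varphi(w)$. The hypothesis now yields $\Phi(w)-\varphi(w)=O_\eta\,\varphi(w)$. □

The real closure $L^{\rm rc}$ of $L$ is canonically a subfield of both $F$ and $R$.

**LEMMA 2.3.** *If $x$ tracks $y$ to order $\kappa$ over $L$, then it does so over $L^{\rm rc}$.*

*Proof.* Tracking passes to unions of chains of fields. Indeed, (2.1) involves finitely many elements of $F$, and their linear relations over the union are generated by relations over one member of the chain. By Zorn's lemma there is a maximal field $L'$ between $L$ and $L^{\rm rc}$ over which $x$ tracks $y$ to order $\kappa$.

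Suppose that $L'\ne L^{\rm rc}$. Choose $a\in L^{\rm rc}\setminus L'$ of least degree $d$ over $L'$, with minimal polynomial $f$. All roots in $L^{\rm rc}$ of $f',\dots,f^{(d)}$ lie in $L'$. Hence there are $u<a<v$ in $L'$ such that none of these derivatives changes sign on $[u,v]$. Replacing $f$ by $-f$ if necessary, assume that $f'\ge0$ there.

The Bernstein coefficients of $f^{(j)}$ on $[u,v]$, in degree $d-j$, have the same weak sign as $f^{(j)}$ for $1\le j\le d$. This follows by downward induction on $j$. Their successive differences are positive multiples of the Bernstein coefficients of $f^{(j+1)}$, so they form a monotone sequence from $f^{(j)}(u)$ to $f^{(j)}(v)$. In particular,

$$f'(X)=\sum_jc_j(X-u)^j(v-X)^{d-1-j},\qquad c_j\ge0.$$

Substitute $tX+(1-t)Z$ for $X$ and integrate formally over $0\le t\le1$. This gives

$$f(X)-f(Z)=(X-Z)\sum_jp_j(Z)q_j(X),$$

where the $p_j$ and $q_j$ are polynomials over $L'$ that are positive at $a$.

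Given $S$, take an $L'$-linear $\Phi$ satisfying (2.1) on $\bigcup_jq_j(a)S$, and put

$$\Phi'(w)=\sum_jp_j(a)\,\Phi(q_j(a)w).$$

The $L'$-linear map $Z^iX^j\mapsto a^i\Phi(a^jw)$ annihilates $f(X)$ and $f(Z)$. The preceding identity therefore gives $\Phi'(aw)=a\Phi'(w)$, so $\Phi'$ is $L'(a)$-linear. It satisfies (2.1) on $S$, because each of its ratios is a convex combination of ratios of $\Phi$. This contradicts maximality. □

**LEMMA 2.4.** *Let $X\in R^N$ be bounded and let $Y\in F^N$. Suppose that every real polynomial $p$ with $\nu(p(X))=0$ has the same sign at $X$ and at $Y$. Let $I$ be a maximal set of indices such that $\nu(p(X_I))=0$ for all nonzero real polynomials $p$, and put $k=\mathbb R(X_I)^{\rm rc}\subset R$.*

*Then $\nu=0$ on $k\setminus\{0\}$, and $X_I\mapsto Y_I$ identifies $k$ with a subfield of $F$. There is a unique $\Xi\in k^N$ with $\nu(X-\Xi)>0$. It satisfies $\Xi_I=X_I=Y_I$, and $\|Y-\Xi\|$ is smaller than every positive element of $k$.*

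*Proof.* Every positive element of $k$ lies between two positive elements of $\mathbb R(X_I)$, so it has order zero. The tuples $X_I$ and $Y_I$ give the same signs to all real polynomials, which yields the identification.

The field $k$ embeds in the residue field of the convex ring $\{\nu\ge0\}$. By maximality of $I$, the residue of each $X_j$ is algebraic over $k$, and hence belongs to $k$. This defines $\Xi$ uniquely.

A real polynomial that is positive at $\Xi$ is positive and of order zero at $X$, so it is positive at $Y$. By the finiteness theorem, every open real semialgebraic set that contains $\Xi$ also contains $Y$.

Let $c\in k_{>0}$. The entries of $X_I$ are algebraically independent. Thus $\Xi_j\pm c=\gamma_\pm(X_I)$ for real semialgebraic functions $\gamma_\pm$ that are continuous on an open semialgebraic set containing $X_I$. The open set $\{Z:\gamma_-(Z_I)<Z_j<\gamma_+(Z_I)\}$ contains $\Xi$, so $|Y_j-\Xi_j|<c$. □

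## 3. The semialgebraic case

The next lemma is the reason that the exponent does not depend on the dimension. Its proof eliminates one coordinate at a time. Taking first the coordinate that is hardest to approximate makes the loss at each step arbitrarily small.

**LEMMA 3.1.** *Let $L$ be real closed, and let a bounded point $x\in R^n$ track $y\in F^n$ to order $\kappa$ over $L$. If $M$ is semialgebraic over $L$ and $y\in M$, then $\nu(\operatorname{dist}(x,M))\ge\kappa$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. For $\theta\in L$, apply (2.1) to a set containing $1$ and, if it is nonzero, $|y_i-\theta|$. This gives

$$y_i\ge\theta\ \Rightarrow\ x_i\ge\theta+O_\kappa,\qquad y_i\le\theta\ \Rightarrow\ x_i\le\theta+O_\kappa. \tag{3.1}$$

Put $\kappa_i=\sup_{\theta\in L}\nu(x_i-\theta)\in[0,\infty]$. Number the coordinates so that $\kappa_1$ is the smallest.

Suppose first that $\kappa_1\ge\kappa$. For $\theta\in L^n$, the distance $\rho=\operatorname{dist}(\theta,M)$ belongs to $L$, and $\|y-\theta\|\ge\rho$. By (3.1), $\|x-\theta\|\ge\rho+O_\kappa$. Hence

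$$\operatorname{dist}(x,M)\le2\|x-\theta\|+O_\kappa .$$

Since $\theta$ is arbitrary, the conclusion follows.

Now suppose that $\kappa_1<\kappa$. By (3.1), $x_1-a$ and $y_1-a$ are nonzero and have the same sign for every $a\in L$. We may therefore identify the ordered fields $L(x_1)$ and $L(y_1)$. Call this field $L_1$. Fix a real $\varepsilon\in(0,\kappa)$ and choose $\theta\in L^n$ with

$$\nu(x_i-\theta_i)\ge\kappa_1-\varepsilon\qquad(1\le i\le n). \tag{3.2}$$

We claim that $x$ tracks $y$ to order $\kappa-\varepsilon$ over $L_1$.

Let $S\subset F_{>0}$ be finite. Let $S'$ consist of $S$ and the nonzero elements $|y_i-\theta_i|w$ with $w\in S$. Up to scalar multiples, $S'$ has finitely many linear relations of minimal support over $L_1$. Write them with coefficients $c(y_1)$, where $c\in L[T]$.

Each nonzero $c$ factors into a constant, factors $T-a$, and factors $(T-a)^2+b^2$, with $a,b\in L$. Thus $|c(y_1)|$ is a positive $L$-linear combination of products of elements $|y_1-a|$. The same expression in $x_1$ gives $|c(x_1)|$.

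Choose an $L$-linear $\Phi$ that satisfies (2.1) on $S'$ and on its multiples by all partial products in these expressions. Since $\nu(x_1-a)\le\kappa_1$, each multiplication satisfies

$$\Phi(|y_1-a|w)=|x_1-a|\,\Phi(w)\,(1+O_{\kappa-\kappa_1}).$$

Finite products and positive sums preserve this relative error. For all coefficients under consideration we obtain

$$\Phi(c(y_1)w)=c(x_1)\Phi(w)(1+O_{\kappa-\kappa_1})\qquad(w\in S').$$

So Lemma 2.2 applies over $L_1$ to $\varphi=\Phi|_{S'}$. It gives an $L_1$-linear $\Phi_1$ with $\Phi_1(w)=(1+O_{\kappa-\kappa_1})\Phi(w)$ on $S'$. For $w\in S$, (3.2) yields

$$\frac{\Phi_1((y_i-\theta_i)w)}{\Phi_1(w)}=(x_i-\theta_i+O_\kappa)(1+O_{\kappa-\kappa_1})=x_i-\theta_i+O_{\kappa-\varepsilon}.$$

This proves the claim.

By Lemma 2.3, the claim also holds over $L_1^{\rm rc}$. Apply the induction hypothesis to the last $n-1$ coordinates and to the fibre of $M$ over $x_1=y_1\in L_1$. It gives $\nu(\operatorname{dist}(x,M))\ge\kappa-\varepsilon$. Finally let $\varepsilon\to0$. □

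Lemma 3.1 concerns relative errors. We now pass to absolute errors, which costs at most half of the order.

**LEMMA 3.2.** *Let $M\subset[1,2]^n$ be a closed real semialgebraic set. Let $y\in F^n$ belong to $M$, and let $x\in R^n$ be bounded. Let $E$ be an order-preserving $\mathbb R$-linear map from the bounded elements of $F$ to $R$, with $E(1)=1$ and*

$$E(y_iu)=x_iE(u)+O_1\quad\text{for all }i\text{ and all bounded }u.$$

*Then $\nu(\operatorname{dist}(x,M))>1/2$.*

*Proof.* By induction on the degree, every real polynomial $p$ satisfies

$$E(p(y)u)=p(x)E(u)+O_1\quad\text{for all bounded }u. \tag{3.3}$$

Taking $u=1$ shows that $p(y)$ has the sign of $p(x)$ whenever $\nu(p(x))<1$. So Lemma 2.4 applies to $(x,y)$. It provides $I$, $k$ and a point $\xi\in k^n$. Since $\operatorname{dist}(\xi,M)$ belongs to $k$ and is at most $\|y-\xi\|$, it is zero. Thus $\xi\in M$.

Put $\lambda=\nu(x-\xi)>0$. If $\lambda>1/2$ we are done, so assume that $\lambda\le1/2$.

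For $j\notin I$, clear the denominators in the minimal polynomial of $\xi_j$ over $\mathbb R(\xi_I)$. This gives a real polynomial $p_j(z_I,z_j)$ with $p_j(\xi)=0$ and $\partial_jp_j(\xi)\ne0$. Taylor expansion shows that

$$\nu(p_j(z)-p_j(x))=\nu(z_j-x_j)\quad\text{if }z_I=\xi_I\text{ and }\nu(z-\xi)>0. \tag{3.4}$$

Let $b$ be the polynomial among the $\pm p_j$ with the largest value at $x$. Put $\beta=b(x)$ and $B=b(y)$. Taking $z=\xi$ in (3.4) gives $\nu(\beta)=\lambda$. By (3.3), $B$ is a positive infinitesimal and $E(B)\ge\beta/2$.

*Case 1: $\lambda<1/2$.* We use $B$ as the base of a floating-point representation. Let

$$\mathcal W=\{w\in F:|w|\le B^{-j}\text{ for some }j\in\mathbb N\}.$$

This convex ring has maximal ideal $\mathfrak p=\{w:|w|\le B^j\text{ for all }j\in\mathbb N\}$. Its residue field $F'$ is real closed. The residue $y'$ of $y$ belongs to $M$, by the finiteness theorem. We show that $x$ tracks $y'$ to order $1-\lambda$ over $\mathbb R$.

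For each $w\in F'_{>0}$ choose a lift $\tilde w\in\mathcal W$. Let $j(w)$ be the integer with $B<\tilde wB^{-j(w)}\le1$, and define

$$\varphi(w)=\beta^{j(w)}E\big(\tilde wB^{-j(w)}\big).$$

Monotonicity of $E$ and (3.3) give

$$\varphi(w)\ge\tfrac12\beta^{j(w)+1},\qquad \varphi(w)=\beta^{j}\big(E(\tilde wB^{-j})+O_1\big)\quad\text{for }j\le j(w). \tag{3.5}$$

Moreover $E(u)=O_1$ for $u\in\mathfrak p$, since $|E(u)|\le E(B^j)=\beta^j+O_1$ for every $j\in\mathbb N$.

Consider a relation $\sum c_ww=0$ with nonzero real coefficients, and let $j$ be the least $j(w)$ occurring in it. Then $B^{-j}\sum c_w\tilde w\in\mathfrak p$, and (3.5) gives

$$\sum c_w\varphi(w)=\beta^jO_1=O_{1-\lambda}\sum|c_w|\varphi(w).$$

Next, the lift of $y_i'w$ differs from $y_i\tilde w$ by an element of $\mathfrak p$. With $j=\min\{j(w),j(y_i'w)\}$, (3.3) and (3.5) give

$$\varphi(y_i'w)-x_i\varphi(w)=\beta^jO_1=O_{1-\lambda}\big(\varphi(w)+\varphi(y_i'w)\big).$$

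Hence $\varphi(y_i'w)/\varphi(w)=x_i+O_{1-\lambda}$.

Given a finite $S\subset F'_{>0}$, apply Lemma 2.2 to $S\cup\bigcup_iy_i'S$. The resulting map satisfies (2.1) with $\kappa=1-\lambda$. Lemma 3.1 now gives $\nu(\operatorname{dist}(x,M))\ge1-\lambda>1/2$.

*Case 2: $\lambda=1/2$.* Put $h_j=p_j/b$ for $j\notin I$, so that $|h_j(x)|\le1$. Each $h_j(y)$ is bounded. Otherwise $u=1/h_j(y)$ would be infinitesimal, and (3.3) would give $\beta=p_j(x)E(u)+O_1$. This is impossible, because $|p_j(x)E(u)|\le\beta/2$.

Applying (3.3) to both sides of $Bh_j(y)u=p_j(y)u$ gives

$$E(h_j(y)u)=h_j(x)E(u)+O_{1/2}\quad\text{for all bounded }u.$$

Put $X=(x,h(x))$ and $Y=(y,h(y))$. Then $E(p(Y))=p(X)+O_{1/2}$ for every real polynomial $p$. Apply Lemma 2.4 to $(X,Y)$, with an index set containing $I$. We obtain a field $k'\supset k$ and a point $\Xi=(\xi,\eta)$ over $k'$.

The set

$$M'=\{(z,v):z\in M,\ z_I=\xi_I,\ b(z)>0,\ p_j(z)=v_jb(z)\text{ for }j\notin I\}$$

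is semialgebraic over $k'$ and contains $Y$. Hence $\Xi$ lies in its closure. Also $b(\xi)=0$. By curve selection and Puiseux expansion [3], there are $c,t_0\in k'_{>0}$ and an integer $N\ge1$ with the following property: for $0<t<t_0$, some $(z,v)\in M'$ satisfies

$$b(z)=t,\qquad\|(z,v)-\Xi\|\le c\,t^{1/N}.$$

This statement remains true over $R$, where we take $t=\beta$. Then $\nu(z-\xi)>0$ and $\nu(v-h(x))>0$. Therefore

$$\nu(p_j(z)-p_j(x))=\nu\big(\beta(v_j-h_j(x))\big)>1/2.$$

By (3.4), $\nu(z-x)>1/2$. Since $z\in M$, the proof is complete. □

We return to real spaces and Euclidean norms. For a matrix $C(x)$, let $\Delta$ be the unit simplex of the appropriate dimension, and put

$$e(x)=\min_{w\in\Delta}\|C(x)w\|. \tag{3.6}$$

With the equivalent maximum norm, (3.6) is a linear program.

**THEOREM 3.3.** *Let $M\subset\mathbb R^n$ be nonempty, compact and semialgebraic. There is a matrix $C(x)$ with affine entries such that $e$ vanishes exactly on $M$ and, for every bounded $X\subset\mathbb R^n$, there is $c>0$ with*

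$$\operatorname{dist}(x,M)\le c\,e(x)^{1/2}\qquad(x\in X).$$

*Proof.* We may assume that $M\subset[1,2]^n$. Write $y_1,\dots,y_n$ for the coordinate functions on $M$.

Let $U$ range over the finite sets of semialgebraic functions $M\to[0,1]$ that contain the constant $1$. The functions need not be continuous. Let $V_U$ be the span of $U\cup\bigcup_iy_iU$. Let $P_U$ be the polytope of linear functionals $E$ on $V_U$ such that

$$E(1)=1,\qquad0\le E(u)\le1,\qquad|E(y_iu)|\le2\qquad(u\in U,\ 1\le i\le n).$$

Define

$$e_U(x)=\min_{E\in P_U}\ \max_{i,\ u\in U}|E(y_iu)-x_iE(u)|.$$

Evaluation at a point of $M$ belongs to $P_U$, so $e_U=0$ on $M$. Also $e_U\ge1$ outside $X_0=[-3,3]^n$. Writing $E$ as a convex combination of the vertices of $P_U$ puts $e_U$ in the form (3.6), up to equivalence of norms. It therefore suffices to find $U$ and $c$ with $\operatorname{dist}(\cdot,M)^2\le c\,e_U$ on $X_0$.

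Suppose that there are none. Given $U$, let $\mathcal A$ be the partition of $M$ generated by the sets whose indicator functions lie in $U$. Put

$$U'=\{1\}\cup\{1_Au:A\in\mathcal A,\ u\in U\}.$$

By assumption there is $x_U\in X_0$ with

$$|\mathcal A|\,e_{U'}(x_U)<\sigma_U:=\operatorname{dist}(x_U,M)^2/|U|.$$

Let $E'\in P_{U'}$ attain the minimum at $x_U$. Choose $A\in\mathcal A$ with $E'(1_A)\ge1/|\mathcal A|$, and define $E_U(v)=E'(1_Av)/E'(1_A)$ for $v\in V_U$. Then $E_U(1)=1$ and $E_U\ge0$ on $U$. Indicator functions in $U$ have value $0$ or $1$, and

$$|E_U(y_iu)-(x_U)_iE_U(u)|\le\sigma_U\qquad(u\in U).$$

Take an ultrafilter on the directed set of all $U$ that contains every tail, and let $R$ be the corresponding ultrapower of $\mathbb R$. The families $(x_U)$ and $(\sigma_U)$ define a bounded point $x\in R^n$ and a positive infinitesimal $\sigma$. Since $\operatorname{dist}(x,M)^2\ge\sigma$, we have

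$$\nu(\operatorname{dist}(x,M))\le1/2. \tag{3.7}$$

The family $(E_U)$ defines an order-preserving $\mathbb R$-linear map $E$ from the bounded semialgebraic functions on $M$ to $R$. It satisfies $E(y_iu)=x_iE(u)+O_1$ for every such function $u$.

The semialgebraic sets $A\subset M$ with $E(1_A)=1$ form an ultrafilter. The germs of semialgebraic functions along it form a real closed field $F$ [3, Chapter 7], and the germ of $y$ belongs to $M$. Bounded germs have bounded representatives. The value $E(u)$ depends only on the germ of $u$, because $|E(u)|\le\sup|u|\cdot E(1_{\{u\ne0\}})$. Thus Lemma 3.2 applies, and it contradicts (3.7). □

**THEOREM 3.4.** *Let $M\subset\mathbb R^n$ be nonempty, compact and semialgebraic. There are $m$ and a polynomial mapping $g:\mathbb R^n\to\mathbb S^m$ of degree at most two such that $M=\{x:g(x)\in\mathcal C^m\}$ and, for every bounded $X\subset\mathbb R^n$, there is $c>0$ with*

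$$\operatorname{dist}(x,M)\le c\operatorname{dist}(g(x),\mathcal C^m)^{1/4}\qquad(x\in X).$$

*Proof.* Take $C$ from Theorem 3.3, and let $\mathbf 1$ be the vector of ones. Let $g(x)$ be the matrix of the quadratic form

$$(v^+,v^-,z,s)\longmapsto\|C(x)^T(v^+-v^-)-z-s\mathbf 1\|^2-s^2 .$$

If $x\in M$, choose $w\in\Delta$ with $C(x)w=0$. For $z\ge0$ and $s\ge0$, the inner product of $w$ with the vector inside the norm is at most $-s$. Since $\|w\|\le1$, the form is nonnegative. So $g(x)$ is copositive.

If $e(x)>0$, separation gives a unit vector $v$ with $C(x)^Tv\ge e(x)\mathbf 1$. Let $v^\pm$ be its positive and negative parts, and take $s=e(x)$ and $z=C(x)^Tv-s\mathbf 1$. At this nonnegative vector the form equals $-e(x)^2$. The squared norm of the vector is at most $1+2\|C(x)\|^2$. Hence

$$\operatorname{dist}(g(x),\mathcal C^m)\ge\frac{e(x)^2}{1+2\|C(x)\|^2}. \tag{3.8}$$

Theorem 3.3 now gives both assertions. □

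## 4. The analytic case

In this section $G$ is real analytic near $\bar x$, the set $K$ is closed and semialgebraic, and $\bar x\in M=G^{-1}(K)$. Convexity of $K$ is not needed.

We use Hironaka's theorem [10] in the following form; see also [20, Theorem 1.1]. Let $\mathcal R$ be the ring of convergent real power series in $n$ variables, which is excellent. Every integral scheme of finite type over $\mathcal R$ is the target of a projective morphism from a regular scheme that is an isomorphism over a dense open set.

**LEMMA 4.1.** *There are an analytic mapping $f$ from a neighborhood of $\bar x$ into some $\mathbb R^N$, a compact semialgebraic set $\Sigma\subset\mathbb R^N$, and $c>0$ such that, for $x$ near $\bar x$,*

$$x\in M\ \Rightarrow\ f(x)\in\Sigma,\qquad\operatorname{dist}(x,M)\le c\operatorname{dist}(f(x),\Sigma).$$

*Proof.* Let $\bar x=0$. By the finiteness theorem, $M$ is locally a finite union of sets $\{a_1\ge0,\dots,a_r\ge0\}$ with $a_i\in\mathcal R$. Let $Z$ be the disjoint union of the corresponding schemes

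$$\operatorname{Spec}\mathcal R[s_1,\dots,s_r]/(s_1^2-a_1,\dots,s_r^2-a_r).$$

It is finite over $\mathcal R$.

Resolve the reduced irreducible components of $Z$. Then resolve the components of the closed sets over which these resolutions are not isomorphisms, and continue. The process ends because $Z$ is Noetherian. The disjoint union $W$ of all the resolutions is regular and projective over $\mathcal R$. Moreover, $Z$ is covered by finitely many locally closed reduced subschemes over which $W\to Z$ has a section.

Embed $W$ in $\mathbb P^d_{\mathcal R}$. Let its ideal be generated by the entries of $p(x,u)$, which are forms in $u$ with coefficients in $\mathcal R$. The morphism, the cover and the sections are specified by finitely many identities among finitely many germs. They can therefore be specialized at every real $x$ in a neighborhood of $0$. On that neighborhood,

$$x\in M\iff p(x,u)=0\text{ for some real unit vector }u. \tag{4.1}$$

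Let $u_0$ be a real unit vector with $p(0,u_0)=0$, and work in an affine chart around it. Since $W$ is regular, its ideal is locally generated by some entries of $p$ whose differentials in $(x,u)$ are linearly independent. By the implicit function theorem, the distance to $\{p=0\}$ is locally at most a constant times $\|p\|$. Together with (4.1), this gives

$$\operatorname{dist}(x,M)\le c\,\|p(x,u)\| \tag{4.2}$$

near $(0,u_0)$. The same estimate is immediate if $p(0,u_0)\ne0$. By compactness, (4.2) holds for all $x$ near $0$ and all unit vectors $u$.

Let $f(x)$ be the vector of coefficients of $p(x,\cdot)$. Let $\Sigma$ consist of the coefficient vectors within distance $1$ of $f(0)$ whose forms have a common real unit zero. This set is compact and semialgebraic, and (4.1) gives the first assertion. For the second, let $u$ be such a zero for a point of $\Sigma$ nearest to $f(x)$. Then $\|p(x,u)\|\le c'\operatorname{dist}(f(x),\Sigma)$, and (4.2) applies. □

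**THEOREM 4.2.** *Let $G$ be real analytic near $\bar x\in\mathbb R^n$, let $K\subset\mathbb R^l$ be closed and semialgebraic, and let $\bar x\in M=G^{-1}(K)$. There are a neighborhood $V$ of $\bar x$, an analytic mapping $g:V\to\mathbb S^m$ and $c>0$ such that $M\cap V=\{x\in V:g(x)\in\mathcal C^m\}$ and*

$$\operatorname{dist}(x,M)\le c\operatorname{dist}(g(x),\mathcal C^m)^{1/4}\qquad(x\in V).$$

*There is also an analytic matrix $C(x)$ whose residual (3.6) vanishes on $M\cap V$ and satisfies $\operatorname{dist}(x,M)\le c\,e(x)^{1/2}$ on $V$.*

*Proof.* Apply Theorems 3.3 and 3.4 to the set $\Sigma$ of Lemma 4.1, and compose the resulting matrices with $f$. □

**REMARK 4.1.** As in [9, Section 5], the error bound yields a tangency formula. Let $g_4$ be the Taylor polynomial of degree four of $g$ at $\bar x$. Since $g-g_4=o(\|x-\bar x\|^4)$, a vector $h$ lies in the contingent cone of $M$ at $\bar x$ if and only if there are $t_j\downarrow0$ and $h_j\to h$ with

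$$\operatorname{dist}\big(g_4(\bar x+t_jh_j),\mathcal C^m\big)=o(t_j^4).$$

After reformulation, four derivatives thus determine the tangent cone.

## 5. Sharpness

We first show that $1/4$ cannot be increased. A larger exponent would force a definite matrix pencil to have nonreal roots.

**THEOREM 5.1.** *For an integer $k\ge2$, let $M_k=\{(t^{3k+1},t^{3k+4}):0\le t\le1\}$. Let $g$ be a $C^4$ mapping from a neighborhood of $0\in\mathbb R^2$ into $\mathbb S^m$, with $m$ arbitrary. Suppose that, near $0$, the matrix $g(x)$ is copositive for $x\in M_k$ and*

$$\operatorname{dist}(x,M_k)\le c\operatorname{dist}(g(x),\mathcal C^m)^\alpha.$$

*Then $\alpha\le\dfrac{3k+4}{12k-7}$. This bound tends to $1/4$ as $k\to\infty$.*

*Proof.* Put $\gamma=k+\frac13$ and $N=2k-3$. Suppose that the conclusion fails, which means that

$$(\gamma+1)/\alpha<2\gamma+N. \tag{5.1}$$

*Step 1: a principal submatrix.* Let

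$$\mu(x)=\min\{v^Tg(x)v:v\ge0,\ \|v\|=1\}.$$

Since $g(x)-\mu(x)\mathrm{Id}$ is copositive, $\operatorname{dist}(g(x),\mathcal C^m)\le\sqrt m\max\{-\mu(x),0\}$. A minimizer with support $I$ is a local minimizer of the Rayleigh quotient of the principal submatrix $g_I(x)$. Hence $\mu(x)=\lambda_{\min}(g_I(x))$.

Consider the points $x=(s,sz)$, with $z>0$ small and $z^\gamma\le s\le2z^\gamma$. For $s=z^\gamma$ the point lies on $M_k$. For $s=2z^\gamma$ its distance from $M_k$ is at least a constant times $z^{\gamma+1}$. So the continuous function

$$s\longmapsto-\mu(s,sz)/(s^2z^N)$$

is nonpositive at the left endpoint. By (5.1), its value at the right endpoint tends to infinity as $z\to0$. For small $z$ it takes each of the values $1,\dots,2^m$, and two of them have minimizers with the same support.

Along a sequence $z\to0$ we thus obtain a fixed set $I$, fixed integers $1\le j<j'$, and $s,s'\in[z^\gamma,2z^\gamma]$ such that

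$$\lambda_{\min}(g_I(s,sz))=-js^2z^N,\qquad\lambda_{\min}(g_I(s',s'z))=-j's'^2z^N. \tag{5.2}$$

*Step 2: the terms of degree zero and one.* By (5.2), $g_I(0)$ is positive semidefinite and singular. Split the space into its range and kernel. Let $B(x)$ be the Schur complement in $g_I(x)$ of the block on the range. Then $B$ is $C^4$ and $B(0)=0$. The congruence that separates the two blocks tends to the identity as $x\to0$. So (5.2) holds for $B$, up to factors $1+o(1)$.

Write

$$B(t,tz)=tB_1(z)+t^2B_2(z)+t^3B_3(z)+O(t^4),$$

where the $B_i$ are polynomial in $z$ and $B_1(z)=P+zQ$. Since $\gamma>2$, (5.2) gives $\lambda_{\min}(P+zQ)\ge-o(z^2)$ along the sequence. Hence $P$ is positive semidefinite, and $Q$ is positive semidefinite on $\ker P$.

Let $v\in\ker P$ satisfy $v^TQv=0$. Testing $P+zQ$ on $v+zu$ gives $u^TPu+2u^TQv\ge0$ for every $u$, so $Qv=0$. Put $V=\ker P\cap\ker Q$ and $U=V^\perp$. Then $Q$ is positive definite on $U\cap\ker P$. Consequently there is $c_0>0$ such that, for small $z>0$,

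$$B_1(z)V=0,\qquad u^TB_1(z)u\ge c_0z\|u\|^2\quad(u\in U). \tag{5.3}$$

*Step 3: a linear pencil.* For $(u,v)\in U\times V$, define

$$H^0_{t,z}(u,v)=v^TB_2v+t\,(u^TB_1u+2u^TB_2v+v^TB_3v).$$

By (5.3),

$$t^{-2}(tu+v)^TB(t,tz)(tu+v)=H^0_{t,z}(u,v)+O(t^2)(\|u\|^2+\|v\|^2). \tag{5.4}$$

Consider the quadratic form

$$H_{t,z}(u,v)=H^0_{t,z}(u,v)+z^{N+3}\|u\|^2+(j+\tfrac12)z^N\|v\|^2 .$$

It is affine in $t$ and polynomial in $z$. Both $s^2$ and $s'^2$ are $o(z^{N+3})$. The first relation in (5.2), together with (5.4), shows that $H_{s,z}$ is positive definite for small $z$ in the sequence.

Next let $s'u+v$ be a unit eigenvector for the least eigenvalue of $B(s',s'z)$. That eigenvalue is $O(s'^2)$, so the eigenvalue equation gives $B_1(z)u=O(1)$. By (5.3), $\|u\|=O(1/z)$, and hence $\|v\|\to1$. The second relation in (5.2) and (5.4) now give

$$H_{s',z}(u,v)=\big(j+\tfrac12-j'+o(1)\big)z^N<0.$$

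Let $D(t,z)=\det H_{t,z}$, a real polynomial. For small $z$ in the sequence, $D(\cdot,z)$ has a root between $s$ and $s'$. All its roots are real, because the symmetric pencil $t\mapsto H_{t,z}$ contains a positive definite matrix.

By the Newton–Puiseux theorem, the roots for small $z$ are given by finitely many convergent Puiseux series. One of them must have leading term $az^\gamma$ with $1\le a\le2$. Continuing it once around $z=0$ gives a root with leading term $ae^{2\pi i/3}z^\gamma$. This root is not real for small $z>0$, a contradiction. □

**REMARK 5.1.** The construction leading to (3.8) applies to any $C^4$ matrix $C(x)$. Theorem 5.1 therefore also shows that the exponent $1/2$ in Theorem 3.3 is the best universal one.

Finally, the semidefinite cone cannot replace the copositive cone. The proof combines two known ideas. The union of three quadrants is not defined by simultaneous polynomial inequalities [1], and lower-dimensional semialgebraic sets can be approximated to high order by algebraic ones [7].

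**PROPOSITION 5.2.** *For an integer $k\ge1$, let*

$$S_k=\{x\in\mathbb R^3:(x_3^2-x_1^{4k+1})(x_3^2-x_2^{4k+1})=0\}.$$

*Let $g$ be a $C^\infty$ mapping from a neighborhood of $0$ into $\mathbb S^m$. Suppose that, near $0$, the matrix $g(x)$ is positive semidefinite for $x\in S_k$ and $\operatorname{dist}(x,S_k)\le c\operatorname{dist}(g(x),\mathbb S^m_+)^\alpha$. Then $\alpha\le1/(2k)$.*

*Proof.* Let $T=\{u\in\mathbb R^2:u_1\ge0\text{ or }u_2\ge0\}$. For $u\in T$, the point $(u,0)$ is within $\|u\|^{2k+1/2}$ of $S_k$. Let $B(u)$ be the sum of $\|u\|^{2k}\mathrm{Id}$ and the Taylor polynomial of degree $2k$ of $g(u,0)$ at $0$. Then $B(u)$ is positive semidefinite for all small $u\in T$.

Consider a principal minor of $B$ that is not identically zero. Its lowest homogeneous part is nonnegative on $T$. Since $T$ contains two opposite quadrants, this part has even degree. It is therefore nonnegative on $T\cup(-T)=\mathbb R^2$.

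Choose $h$ with $h_1,h_2<0$ at which none of these finitely many homogeneous parts vanishes. For small $t>0$, all principal minors of $B(th)$ are nonnegative, so $B(th)$ is positive semidefinite. Thus

$$\operatorname{dist}(g(th,0),\mathbb S^m_+)=O(t^{2k}).$$

On the other hand, $S_k\subset T\times\mathbb R$, so $\operatorname{dist}((th,0),S_k)\ge t\min\{|h_1|,|h_2|\}$. It follows that $2k\alpha\le1$. □

Equations, inequalities and second-order cone constraints can be written as semidefinite constraints with equivalent residuals. Proposition 5.2 applies to all of them.
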